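# Multi-Precision Step-Ahead Error Feedback: Near-Optimal Distributed Training with Compressed Gradient at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression makes an iteration of distributed training cheaper, but more iterations are needed. Xu, Huo and Huang proved that step-ahead error feedback with $K$ workers and double-way $\delta$-approximate compression reaches gradient norm $\epsilon$ in $O(K^{-1}\epsilon^{-4}+\delta^{-2}\epsilon^{-3})$ iterations. Later work lowered the second term to $\tilde O(\delta^{-1}\epsilon^{-2})$. We determine the optimal number of iterations, up to logarithms and among zero-respecting algorithms, for losses with $p$ Lipschitz derivatives, for every $p$. For $p\ge3$ and unit noise, our method needs at most
$$\tilde O\big(K^{-1}\epsilon^{-3-1/p}+\delta^{-3/4-1/(4p)}\epsilon^{-5/3}+\delta^{-1}\big)$$
iterations. It uses only stochastic gradients of bounded variance and assumes no bound on the gradient. Methods that compute gradients only at broadcast points need $\Omega(\delta^{-1}\epsilon^{-5/3})$ iterations, so **stepping ahead can give a polynomial gain**. The main tool is a momentum of fractional order that stays accelerated when most gradients are very inaccurate.

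## 1 Introduction

In centralized distributed training, $K$ workers compute stochastic gradients and exchange compressed messages with a server. Error feedback stores what the compressor drops and transmits it later. In step-ahead error feedback (SAEF), due to Xu, Huo and Huang (2021), a worker also applies this stored update to its own model before computing a gradient.

Their main theorem assumes identical data distributions, an $L$-smooth loss with initial gap $\Delta$, variance $\sigma^2$ and gradients bounded by $M$. With a tuned learning rate it gives $\mathbb E\|\nabla F\|^2\le\epsilon^2$ after
$$O\Big(\frac{L\Delta\sigma^2}{K\epsilon^4}+\frac{L\Delta\sqrt{M^2+\sigma^2}}{\delta^2\epsilon^3}+\frac{L\Delta}{\epsilon^2}\Big)\tag{1}$$
iterations. The best later bound for general compressors is that of NEOLITHIC (Huang et al. 2022; Y. He et al. 2023):
$$\tilde O\Big(\frac{L\Delta\sigma^2}{K\epsilon^4}+\frac{L\Delta}{\delta\epsilon^2}\Big).\tag{2}$$
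If only the gradient is Lipschitz, the better of (2) and SGD on one worker is optimal up to logarithms (see Tyurin 2025 and Theorem 3 below). A polynomial improvement must therefore use more about the loss.

We let the order of smoothness $p$ be a parameter. The case $p=1$ is the smoothness assumed in (1), and our main case is $p\ge3$. Our contributions are:

- We give a deterministic method for inexact gradients that needs few accurate gradients and otherwise uses coarse ones. Its guarantee holds at all precisions simultaneously and allows adversarial errors (Theorem 1).
- We turn it into a distributed method with double-way compression (Theorem 2). For $p=1$ it recovers the known optimal bound up to logarithms. For $p\ge3$ it improves both terms of (2) polynomially, including the exponent of $1/\delta$.
- We prove a lower bound that matches up to logarithms in all of $\epsilon,\sigma,K,\delta$. We also prove a larger one for methods that do not step ahead (Theorem 3).

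## 2 Local Error Feedback

We minimize $F:\mathbb R^d\to\mathbb R$ from the point $0$, where $F(0)-\inf F\le\Delta$. In one **iteration**, each worker computes at most one stochastic gradient and sends one compressed vector to the server. The server then broadcasts one compressed vector. The output $\hat x$ must be computable from the broadcasts. We count iterations and do not count arithmetic.

**Assumption 1** (Smoothness of order $p$). For $1\le k\le p$, the derivative $\nabla^kF$ is $LR_0^{1-k}$-Lipschitz in operator norm.

**Assumption 2** (Bounded variance). Stochastic gradients use fresh independent samples. They satisfy $\mathbb E g(x;\xi)=\nabla F(x)$ and $\mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3** ($\delta$-approximate compressor). For all $v$, $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$, where $0<\delta\le1$. The compressor is deterministic or uses fresh randomness at each call.

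Replacing $F(x)$ by $F(R_0x)/(LR_0^2)$, we take **$L=R_0=1$ from now on**. To restore units, divide $\epsilon$ and $\sigma$ by $LR_0$, and divide $\Delta$ by $LR_0^2$. We assume $0<\epsilon\le1$ and $\Delta\ge\epsilon^{1+1/p}$. Constants $c,C>0$ depend only on $p$. The notation $\tilde O$ hides such constants and a fixed power of
$$\Lambda=\log\big(2+(1+\Delta+\sigma)/\epsilon\big).$$

**Flushing the Error.** To transmit $v$, a node sets $e_0=v$. It then repeatedly sends $\mathcal C(e_j)$ and keeps $e_{j+1}=e_j-\mathcal C(e_j)$. After $j$ iterations the receiver holds $v-e_j$, and
$$\mathbb E\|e_j\|^2\le e^{-\delta j}\|v\|^2.\tag{3}$$
We call this a *flush*. It is the communication routine of Huang et al. (2022).

**The Price of Precision.** One worker can estimate a gradient to error $a$ in about $1+\sigma^2/a^2$ iterations. The whole network needs about $1/\delta+\sigma^2/(Ka^2)$. Up to logarithms, the cheaper option costs
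$$\tau(a)=1+\frac{\sigma^2}{Ka^2}+\min\Big\{\frac{\sigma^2}{a^2},\frac1\delta\Big\}.\tag{4}$$
Coarse gradients thus need no communication, and we want almost all gradients to be coarse.

## 3 Reducing the Need for Precise Gradients

In this section $p\ge2$. A *call with tolerance $a$* returns an arbitrary vector within distance $a$ of the gradient at a chosen point. For an integer $t\ge1$, let $h(t)$ be the largest power of two dividing $t$.

### 3.1 Step Ahead

A short displacement changes the gradient by less than the noise. We therefore step further along the same line and interpolate back.

**Lemma 1.** There is $C_p\ge1$ such that, for every $x$ and $0<R\le1$, each of the following can be estimated from at most $2p$ calls with tolerance $R^p$, made within distance $R$ of $x$:

1. $\nabla^2F(x)u$, with error at most $C_pR^{p-1}\|u\|$;
2. $\nabla F(x+u)-\nabla F(x)$ for $\|u\|\le R$, with error at most $C_pR^{p-1}\|u\|$;
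3. if $p\ge3$, the vector $\nabla^3F(x)[u,w]$, with error at most $C_pR^{p-2}\|u\|\|w\|$.

### 3.2 Fractional Momentum

Let $A$ be symmetric and possibly indefinite, with $\|A\|\le1$. Write $\operatorname{Mul}(u,\vartheta)$ for any vector within $\vartheta\|u\|$ of $Au$. Given a vector $b$ and $0<\alpha\le1$, we want to reduce the residual $b+Au$ or to find curvature below $\alpha$.

Let $J\ge4$ be the least integer with $2^J\ge200J^{3/2}/\sqrt\alpha$. Put
$$n=2^J,\qquad \gamma=\frac12-\frac1J,\qquad \eta=\frac1{100J^2}.$$
All sequences vanish for $t\le0$. Let $D^s$ be convolution with the Taylor coefficients of $(1-\zeta)^s$. Then $D^sD^{s'}=D^{s+s'}$, and $\dot z=Dz$ is the backward difference. For $t=1,\dots,n$, with $h=h(t)$, compute
$$\begin{aligned}
d_t&=-\eta\big(b+X_{t-1}+\tfrac12V_{t-1}\big),\qquad z_t=(D^{-1-2\gamma}d)_t,\\
V_t&=V_{t-h}+\operatorname{Mul}(\dot z_t-\dot z_{t-h},\,h^{-2}),\\
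X_t&=X_{t-h}+hV_{t-h}+\operatorname{Mul}(z_t-z_{t-h}-h\dot z_{t-h},\,h^{-2}).
\end{aligned}\tag{5}$$
Here $X_t$ tracks $Az_t$ and $V_t$ tracks $A\dot z_t$. With $c_k=\prod_{i=1}^k(1+\gamma/i)$ and $W=\sum_{k=0}^{n-1}c_k$, form
$$u=\frac1W\sum_{t=1}^nc_{n-t}\frac{z_t+z_{t-1}}2,\qquad y=\sum_{t=1}^nc_{n-t}d_t.$$
Return $u$ if
$$\frac{3\|y\|}{\eta n^{3/2}}+\frac{12J}{\sqrt n}\Big(\sum_{t=1}^n\|d_t\|^2\Big)^{1/2}\le\frac{\|b\|}4.\tag{6}$$
Otherwise return $y$ as a *witness*.

**Lemma 2.** The procedure takes $n=O(\alpha^{-1/2}\log^{3/2}(2/\alpha))$ steps. A returned $u$ satisfies $\|b+Au\|\le\|b\|/4$. A returned witness satisfies $y^\top Ay<\alpha\|y\|^2$.

**Why a fractional order?** Undamped momentum corresponds to $\gamma=1/2$ and has no dissipation to absorb errors. Lowering $\gamma$ by $1/J$ creates dissipation at every frequency. It costs little speed, because $n^{1/J}=2$.

### 3.3 The Method

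Set
$$q=\min\{p,3\},\quad \mu=2^{30},\quad r=(\epsilon/\mu)^{1/q},\quad N=\lfloor\Delta/r^{q+1}\rfloor,\quad k_*=\lceil\log_2(2/r)\rceil.$$
At the current point $x$, define
$$g=r^{-q}\nabla F(x),\qquad H=r^{1-q}\nabla^2F(x),\qquad A=H+\mu I.$$
Let $Q=r^{-1}\nabla^3F(x)$ if $q=3$, and $Q=0$ if $q=2$. The rescaled Taylor model is
$$\phi(w)=\langle g,w\rangle+\tfrac12w^\top Hw+\tfrac16Q[w,w,w].$$
Outside (5), we use Lemma 1 to estimate $Hu$ with error at most $\|u\|$, and $Q[u,w]$ with error at most $\|u\|\|w\|$. The method has three subroutines.

**Track** estimates $\nabla F(x_i)$ by a vector $G_i$. Put $\epsilon_1=r^q/(2+\log_2N)$, and obtain $G_0$ from a call with tolerance $\epsilon_1$. For $i\ge1$, let $h=h(i)$ and define $R$ by $C_pR^{p-1}hr=\epsilon_1$.

- If $hr\le R$, add to $G_{i-h}$ the estimate of $\nabla F(x_i)-\nabla F(x_{i-h})$ from Lemma 1.
- Otherwise obtain $G_i$ from a call with tolerance $\epsilon_1$.

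**Solve**$(b)$ starts from $u=0$ and uses $B=r^{1-q}+\mu\ge\|A\|$. It repeats the following at most $\lceil\log_2B\rceil+2$ times.

- Form an estimate $\hat s$ of $b+Au$. If $\|\hat s\|\le8\|u\|$, return $u$.
- Otherwise apply Lemma 2 to the matrix $A/B$, the vector $\hat s/B$ and $\alpha=\mu/(2B)$, with products supplied by Lemma 1. If the result is a witness, return it. If not, add it to $u$.

**Test**$(\mathcal V)$ takes a subspace of dimension at most three, with orthonormal basis $(e_j)$. It builds an estimate $\hat\phi$ of $\phi$ on $\mathcal V$ from $r^{-q}G_i$ and the estimates of $He_j$ and $Q[e_j,e_l]$. It minimizes $\hat\phi$ over the unit ball of $\mathcal V$, and *succeeds* if the minimum is at most $-5$.

> **Algorithm 1: Multi-precision step-ahead method.**
> Set $x_0=0$. For rounds $i=0,\dots,N$, at the point $x=x_i$:
>
> 1. Compute $G_i$ by Track. Set $w_0=u_{-1}=0$ and $b_0=r^{-q}G_i$.
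> 2. For $k=0,\dots,k_*-1$:
>    - Run Solve$(b_k)$. If it returns a witness $y$, set $\mathcal V_k=\operatorname{span}\{y\}$. Otherwise call its result $u_k$ and set $\mathcal V_k=\operatorname{span}\{w_k,u_{k-1},u_k\}$.
>    - If Test$(\mathcal V_k)$ succeeds with minimizer $w$, set $x_{i+1}=x_i+rw$ and start the next round.
>    - Set $w_{k+1}=w_k+u_k$. Let $b_{k+1}$ be the estimate of $Q[u_k,\,w_k+u_k/2]$.
> 3. If no test succeeded, stop and output $x_i+rw_{k_*}$.

**When does a worker communicate?** Worker 1 runs Algorithm 1. When $\sigma^2/a^2\le1/\delta$, it answers a call with tolerance $a$ from its own samples, at a point that was never broadcast. Otherwise it flushes the point to all workers and receives their averaged gradient. It flushes the output at the end. Appendix C gives the details.

## 4 Theoretical Analysis

For every $p\ge1$, let $q=\min\{p,3\}$ and define
$$\lambda=\epsilon^{1-1/q},\qquad \theta(a)=a^{1-1/p},\qquad \mathcal N(a)=\frac{\Delta}{\epsilon^2}\min\Big\{\theta(a),\sqrt{\lambda\theta(a)}\Big\},$$
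$$\mathcal T=\frac1\delta+\max_{\epsilon\le a\le1}\mathcal N(a)\,\tau(a).\tag{7}$$
For $p=1$, Algorithm 1 is replaced by inexact gradient descent.

### 4.1 Upper Bounds

**Theorem 1.** Under Assumption 1, whatever the errors within the requested tolerances, the method outputs a point with $\|\nabla F\|\le\epsilon$. For all $a\in[\epsilon,1]$ simultaneously, it makes at most $C\Lambda^5\mathcal N(a)$ calls with tolerance at most $a$. All tolerances lie in $[c\epsilon/\Lambda^6,1]$, and their sequence can be fixed in advance.

**Theorem 2.** Under Assumptions 1, 2 and 3, the distributed method outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ after a deterministic number $\tilde O(\mathcal T)$ of iterations.

**Corollary 1.** For $p\ge3$, up to absolute constant factors,
$$\mathcal T\asymp\frac{\Delta\sigma^2}{K\epsilon^{3+1/p}}+\frac{\Delta}{\epsilon^{5/3}}+\frac1\delta+\Delta\min\Bigg\{\frac{\sigma^2}{\epsilon^{3+1/p}},\ \frac{\sigma^{\frac{p-1}{p}}}{\delta^{\frac{p+1}{2p}}\epsilon^{2}},\ \frac{\sigma^{\frac{p-1}{2p}}}{\delta^{\frac{3p+1}{4p}}\epsilon^{5/3}},\ \frac1{\delta\epsilon^{5/3}}\Bigg\}.$$

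For a large iteration budget $T$, with the other parameters fixed, the first term dominates. The rate $O((KT)^{-1/2})$ of SAEF for the squared gradient norm then becomes $\tilde O\big((KT)^{-2p/(3p+1)}\big)$. Appendices B and C contain the proofs.

### 4.2 Lower Bounds

Call an algorithm *zero-respecting* if two conditions hold:

- Every vector that a node queries or compresses is supported on coordinates that were nonzero in a gradient or compressed message the node has already seen.
- The output is supported on coordinates that were nonzero in a broadcast.

Our method is zero-respecting, and so is SAEF without its uncompressed error averaging.

Such an algorithm *does not step ahead* if its queries are also supported on coordinates that were nonzero in earlier broadcasts. Double-way local error feedback and double-way NEOLITHIC are examples.

**Theorem 3.** Let $\Delta\ge C\epsilon^{1+1/p}$. For each statement below there are a dimension, a loss, a stochastic gradient and a randomized compressor satisfying Assumptions 1, 2 and 3 for which it holds.

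1. Every zero-respecting algorithm with at most $c\,\mathcal T/\log(2K)$ iterations has $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2$.
2. The same is true of every algorithm that does not step ahead and uses at most $c\,\mathcal N(1)/\delta$ iterations. For $p\ge3$, this number is $c\Delta/(\delta\epsilon^{5/3})$.

Appendix D contains the proof. As an example, take $p=3$, $\Delta=\sigma=1$, $M=O(1)$ and $K=1/\delta=1/\epsilon$.

| Method | Iterations |
|---|---|
| SAEF, bound (1) | $O(\epsilon^{-5})$ |
| Best zero-respecting method with one worker | $\tilde\Theta(\epsilon^{-10/3})$ |
| NEOLITHIC, bound (2) | $\tilde O(\epsilon^{-3})$ |
| Any method that does not step ahead | $\Omega(\epsilon^{-8/3})$ |
| This paper | $\tilde\Theta(\epsilon^{-5/2})$ |

## 5 Related Works

Error feedback goes back to Seide et al. (2014). Karimireddy et al. (2019) analyzed it for non-convex losses, and Zheng et al. (2019) treated double-way compression. Fatkhullin et al. (2023) and Gao et al. (2023) obtain linear speedup without bounded gradients, and Redie et al. (2026) study partial step-ahead. The $\Omega(\delta^{-1}\epsilon^{-2})$ bound of Huang et al. (2022) allows different local losses and assumes only Lipschitz gradients, so it does not conflict with Theorem 2.

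Under a Lipschitz Hessian, Chen et al. (2023) escape saddle points with compression. Sadiev et al. (2025) reach $\tilde O(\epsilon^{-7/2})$, multiplied by a power of $1/\delta$. For convex losses with intermittent communication, the role of higher smoothness was studied by Woodworth et al. (2021) and by Bullins et al. (2021), who compute Newton steps locally.

Two terms of Corollary 1 are known for a single machine. The rate $\epsilon^{-3-1/p}$ is due to Cutkosky and Mehta (2020) for $p=2$ and to C. He (2024) for general $p$. Both use gradients at extrapolated points, which is the idea behind Lemma 1. The rate $\epsilon^{-5/3}$ for exact gradients is due to Carmon et al. (2017), and Zhou (2026) proved it optimal.

Our upper bound borrows several further ideas:

- running a convex method until it exposes negative curvature (Carmon et al. 2017);
- controlling the cubic Taylor term by the quadratic one (Nesterov 2021);
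- tracking gradients through curvature estimates (Arjevani et al. 2020), here arranged as a binary-tree counter (Dwork et al. 2010);
- varying the accuracy of matrix products (Simoncini and Szyld 2003);
- the positivity of fractional convolution operators (see Lubich et al. 1996);
- the median selection rule (see Hsu and Sabato 2016).

Our lower bound uses the quartic potential of Carmon et al. (2021), Zhou's idea of expanding each link of a chain into a block, the Bernoulli oracle of Arjevani et al. (2023), and links of bounded slope as in Woodworth et al. (2021). To our knowledge, Lemma 2, Theorem 1 and the resulting cost of compression for $p\ge3$ are new.

## 6 Conclusion

Up to logarithms and one final transmission, the complexity of training with double-way compression is the largest value of $\mathcal N(a)\tau(a)$. This is the number of gradients needed at precision $a$ times the price of one. Stepping ahead helps because it lowers the price of coarse gradients.

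The polynomial gain requires smoothness beyond a Lipschitz gradient. The lower bound concerns zero-respecting algorithms, general unbiased oracles and randomized compressors. Our method differs from SAEF, needs the problem parameters, and has large constants. We make no claim about its practical speed.

## Appendix A. Lemmas

**Proof of Lemma 1.** For $u=0$, return zero. Otherwise put $e=u/\|u\|$, and let $P(s)$ be the Taylor polynomial of degree $p-1$ of $s\mapsto\nabla F(x+sRe)$ at $0$. Its remainder has norm at most $(sR)^p$ for $s\ge0$.

Make calls at $s=1/p,2/p,\dots,1$, and let $\hat P$ be the polynomial of degree at most $p-1$ interpolating the answers. At these fixed nodes $\|\hat P-P\|\le2R^p$. By Lagrange's formula, every coefficient of $\hat P-P$ has norm at most $CR^p$.

The linear coefficient of $P$ is $R\nabla^2F(x)e$, which gives part 1. For part 2, use $\hat P(s)-\hat P(0)$ at $s=\|u\|/R\le1$. Its error is at most $CR^ps+\|u\|^p$.

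For $p\ge3$, the quadratic coefficient gives $\nabla^3F(x)[u,u]$ with error $CR^{p-2}\|u\|^2$. For part 3, normalize $u$ and $w$ and use
$$4\nabla^3F[u,w]=\nabla^3F[u+w,u+w]-\nabla^3F[u-w,u-w].\qquad\blacksquare$$

**Proof of Lemma 2.** Minimality of $J$ gives $n\le400J^{3/2}/\sqrt\alpha$, and hence the bound on $n$. For a sequence $f$, write $\|f\|_n^2=\sum_{t=1}^n\|f_t\|^2$. Put
$$\bar z_t=\tfrac12(z_t+z_{t-1}),\qquad \ddot z=D^2z,\qquad e_t=X_{t-1}+\tfrac12V_{t-1}-A\bar z_t.$$
Then
$$d_t=-\eta(b+A\bar z_t+e_t),\qquad 1\le t\le n.\tag{8}$$

*Step 1: the errors.* At step $s$, let $h=h(s)$ and $\Sigma_s=\sum_{s-h<l\le s}\|\ddot z_l\|$. The two arguments of Mul are $\sum_l\ddot z_l$ and $\sum_l(s-l+1)\ddot z_l$, with sums over the same range. Their product errors $\varepsilon^V_s$ and $\varepsilon_s^X$ therefore have norms at most $\Sigma_s/h^2$ and $\Sigma_s/h$.

For $t<n$, unroll (5) along the chain $t,\ t-h(t),\dots$, which ends at zero. This gives
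$$X_t+\tfrac12V_t-A\big(z_t+\tfrac12\dot z_t\big)=\sum_{s>0\text{ in the chain}}\Big(\varepsilon_s^X+\big(t-s+\tfrac12\big)\varepsilon_s^V\Big).$$
Along the chain, the numbers $h(s)$ are distinct powers of two below $n$, and $t-s\le h(s)-1$. Also $\bar z_{t+1}=z_t+\frac12\dot z_t+\frac12\ddot z_{t+1}$. Thus
$$\|e_{t+1}\|\le\tfrac12\|\ddot z_{t+1}\|+\sum_{j=0}^{J-1}2^{1-j}\sum_{t-2^{j+1}<l\le t}\|\ddot z_l\|.$$
For each $j$ the convolution kernel has total mass $4$. Young's inequality gives $\|e\|_n\le(4J+\frac12)\|\ddot z\|_n$.

We have $\ddot z=D^{1-2\gamma}d$, and this causal operator has $\ell_2$ norm at most $\sup_{|\zeta|=1}|1-\zeta|^{1-2\gamma}\le2$. Hence
$$\|e\|_n\le9J\|d\|_n.\tag{9}$$

*Step 2: the energy.* Let $Y=D^\gamma z=D^{-1-\gamma}d$. The coefficients of $(1-\zeta)^{-1-\gamma}$ are the $c_k$, so $Y_n=y$. For $1\le t\le n$ put $v_t=Y_t-Y_{t-1}$ and $f_t=b+e_t$, and extend both sequences by zero.

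Let $E$ be the $\ell_2$ norm of the whole infinite sequence $D^\gamma v$. By causality $D^\gamma v=d$ on $[1,n]$, so $\|d\|_n\le E$.

Apply $D^\gamma$ to (8), take the inner product with $v_t$, and sum over $t\le n$. The terms $\frac12\langle A(Y_t+Y_{t-1}),Y_t-Y_{t-1}\rangle$ telescope, which leaves
$$\sum_t\langle(D^{2\gamma}v)_t,v_t\rangle+\frac\eta2y^\top Ay=-\eta\sum_t\langle(D^\gamma f)_t,v_t\rangle.$$
On the unit circle $|\arg(1-\zeta)|\le\pi/2$. Therefore
$$\operatorname{Re}(1-\zeta)^{2\gamma}\ge\cos(\pi\gamma)\,|1-\zeta|^{2\gamma},\qquad \cos(\pi\gamma)=\sin(\pi/J)\ge2/J.$$
By Parseval's identity, the first sum is at least $2E^2/J$. By Parseval, Cauchy–Schwarz and (9), the right side is at most $\eta\|f\|_nE\le\eta(\sqrt n\|b\|+9JE)E$. Since $9J\eta\le1/J$,
$$\frac{E^2}J+\frac\eta2y^\top Ay\le\eta\sqrt n\,\|b\|\,E.\tag{10}$$

*Step 3: the output.* The $c_k$ increase, and induction on $n$ gives $W=\frac{n+\gamma}{1+\gamma}c_{n-1}$. Since $1+\gamma/i\ge(1+1/i)^\gamma$, we have $c_{n-1}\ge n^\gamma=\sqrt n/2$. Thus $W\ge n^{3/2}/3$. The weights $c_{n-t}/W$ sum to one and are at most $3/(2n)$.

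Averaging (8) with these weights gives
$$b+Au=-\frac{y}{\eta W}-\sum_t\frac{c_{n-t}}We_t.$$
By Cauchy–Schwarz and (9), $\|b+Au\|$ is at most the left side of (6). This proves the claim about $u$.

Finally, suppose $y^\top Ay\ge\alpha\|y\|^2$. Then (10) gives $E\le J\eta\sqrt n\|b\|$. Maximizing over $E$ in (10) also gives $\|y\|^2\le J\eta n\|b\|^2/(2\alpha)$. The left side of (6) is then at most
$$\Big(\frac{3\sqrt{50}\,J^{3/2}}{n\sqrt\alpha}+12J^2\eta\Big)\|b\|\le(0.11+0.12)\|b\|,$$
so (6) holds. A witness is therefore returned only when $y^\top Ay<\alpha\|y\|^2$. ∎

**Lemma 3.** Track satisfies $\|G_i-\nabla F(x_i)\|\le r^q$. Solve$(b)$ returns either $u$ with $\|b+Au\|\le9\|u\|$, or $y$ with $y^\top Hy<-\frac\mu2\|y\|^2$.

*Proof.* Each move has length at most $r$, so $\|x_i-x_{i-h}\|\le hr$. The radius $R$ in Track is at most $1$. Each estimated increment and each direct call has error at most $\epsilon_1$. The vector $G_i$ is a sum of at most $2+\log_2N$ of them.

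In Solve, let $s=b+Au$, so that $\|\hat s-s\|\le\|u\|$. The guarantees for returned vectors follow from the stopping rule and Lemma 2. It remains to show that Solve returns within its budget.

If a repetition does not return, then $\|\hat s-s\|\le\|\hat s\|/8$. The next residual has norm at most $\frac38\|\hat s\|\le\frac37\|s\|$. After $j\ge1$ updates we therefore have $\|s\|\le2^{-j}\|b\|$. This also gives $\|b\|\le2\|Au\|\le2B\|u\|$. Once $2^j\ge2B$, we obtain $\|s\|\le\|u\|$, and the stopping rule applies. ∎

**Lemma 4.** Every round of Algorithm 1 either lowers $F$ by at least $r^{q+1}$ or outputs a point with $\|\nabla F\|\le\epsilon$.

*Proof.* For $\|w\|\le1$, Taylor's theorem gives
$$\Big|\frac{F(x+rw)-F(x)}{r^{q+1}}-\phi(w)\Big|\le1,\qquad\Big\|\frac{\nabla F(x+rw)}{r^q}-\nabla\phi(w)\Big\|\le1.\tag{11}$$
In Test, the coordinates of $w$ have $\ell_1$ norm at most $\sqrt3$. Hence $|\hat\phi(w)-\phi(w)|\le1+\frac{\sqrt3}2+\frac36<3$. A successful test thus lowers $F$ by at least $r^{q+1}$. An unsuccessful test shows that $\phi\ge-8$ on the unit ball of $\mathcal V$.

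*Step 1: consequences of an unsuccessful test.* Write $o(w)=\langle g,w\rangle+\frac16Q[w,w,w]$. From $\phi(\pm w)\ge-8$ we get
$$|o(w)|\le\tfrac12w^\top Hw+8\qquad(w\in\mathcal V,\ \|w\|\le1).\tag{12}$$
In particular $w^\top Hw\ge-16\|w\|^2$ on $\mathcal V$. So the test always succeeds on the span of a witness. Moreover, $|w|=(w^\top Aw)^{1/2}$ is a norm on $\mathcal V$, and $\|w\|\le\sqrt{2/\mu}\,|w|$.

For $|w|=1$, apply (12) to $3\langle g,w\rangle=8o(w/2)-o(w)$. By homogeneity,
$$|\langle g,w\rangle|\le25|w|\qquad(w\in\mathcal V).\tag{13}$$
For $\|w\|=1$, (12) gives $|o(w)|\le|w|^2/2$ and $|o(w/2)|\le|w|^2/8$. Since $Q[w,w,w]=8o(w)-16o(w/2)$, homogeneity yields
$$|Q[w,w,w]|\le6|w|^2\|w\|\le6\sqrt{2/\mu}\,|w|^3.$$
Now use the identity
$$24Q[u,v,w]=\sum_{s,t=\pm1}st\,Q[u+sv+tw,\ u+sv+tw,\ u+sv+tw]$$
with $|u|=|v|=|w|=1$, and rescale. This gives
$$|Q[u,v,w]|\le\frac{40}{\sqrt\mu}|u||v||w|\qquad(u,v,w\in\mathcal V).\tag{14}$$

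*Step 2: contraction.* Suppose that no test in the round succeeds. By Lemma 3, $|u_k|^2\le|\langle b_k,u_k\rangle|+9\|u_k\|^2$. Hence $|u_k|^2\le2|\langle b_k,u_k\rangle|$. Since $\|b_0-g\|\le1$, (13) gives $|u_0|\le52$.

We show by induction that $|u_k|\le52\cdot2^{-k}$. Put $\bar w_j=w_j+u_j/2$. The triangle inequalities in $\mathcal V_0,\dots,\mathcal V_{k-1}$ give $|\bar w_{k-1}|\le\sum_{j<k}|u_j|\le104$. The vectors $u_{k-1},\bar w_{k-1},u_k$ all lie in $\mathcal V_k$. By (14) and the error bound for $b_k$,
$$|u_k|\le2\Big(\frac{40}{\sqrt\mu}+\Big(\frac2\mu\Big)^{3/2}\Big)104\,|u_{k-1}|\le\tfrac12|u_{k-1}|.$$
This completes the induction. Consequently $\|u_k\|\le2^{-k}$ and $\sum_k\|u_k\|\le1/100$.

*Step 3: the final gradient.* Let $b_0^*=g$ and
$$b_{k+1}^*=Q[u_k,\bar w_k]=\tfrac12Q[w_{k+1},w_{k+1}]-\tfrac12Q[w_k,w_k].$$
Telescoping gives
$$\nabla\phi(w_{k_*})=\sum_{k<k_*}(b_k^*+Hu_k)+b_{k_*}^*.$$
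We have $\|b_k+Hu_k\|\le(\mu+9)\|u_k\|$ and $\sum_k\|b_k-b_k^*\|\le2$. Since $\|Q\|\le1/r$, also $\|b^*_{k_*}\|\le2^{1-k_*}/r\le1$. By (11), the gradient at the output has norm at most
$$r^q\Big(\frac{\mu+9}{100}+4\Big)\le\mu r^q=\epsilon.\qquad\blacksquare$$

## Appendix B. Convergence with Inexact Gradients

**Proof of Theorem 1.** For $p=1$, obtain $G$ from a call at $x$ with tolerance $\epsilon/4$. Stop if $\|G\|\le3\epsilon/4$, and otherwise move to $x-G/2$. A move lowers $F$ by at least $(\frac13-\frac18)\|G\|^2\ge\epsilon^2/9$. As $\mathcal N(a)=\Delta/\epsilon^2$, the claim follows.

Let $p\ge2$. By Lemma 4 there are at most $N$ moves, so the method outputs a point with the required gradient. Pad every loop to its maximal length with dummy calls. This fixes the sequence of tolerances, and the counts below include the padding.

Note that $r^{q-1}\asymp\lambda$ and $N\asymp\lambda\Delta/\epsilon^2\ge1$. Define the *level* of a call with tolerance $a'$ to be $\theta(a')$. The calls in Lemma 1 have level $R^{p-1}$. Fix $a\in[\epsilon,1]$ and write $\theta=\theta(a)$. We count the calls of level at most $\theta$.

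*Track.* In both branches the tolerance is at least $\max\{R^p,\epsilon_1/C_p\}$. So the level is at least $R^{p-1}\ge c\lambda/(\Lambda h(i))$. For any $h_0>0$, at most $N/h_0$ indices $1\le i\le N$ have $h(i)\ge h_0$. The count is therefore at most $1+CN\min\{1,\Lambda\theta/\lambda\}$.

*Estimates of $H$ and $Q$ outside (5).* There are $O(\Lambda^2)$ per round. For $H$ the level is $r^{q-1}/C_p$. For $Q$ we take $C_pR^{p-2}=r$, so the level is $(r/C_p)^{(p-1)/(p-2)}\ge(r/C_p)^2$. Both levels are at least $c\lambda$. The count is at most $C\Lambda^2N\min\{1,\theta/\lambda\}$.

*Products inside (5).* There are $O(\Lambda^2)$ runs per round, each of length $n\le C\Lambda^{3/2}/\sqrt\lambda$. Since $r^{1-q}/B\le1$, it suffices to multiply by $\nabla^2F(x)$ with error $h(t)^{-2}\|u\|$. These calls have level $h(t)^{-2}/C_p$. The number of steps of level at most $\theta$ is at most
$$\big\lfloor n\sqrt{C_p\theta}\big\rfloor\le C\min\{n\sqrt\theta,\ n^2\theta\}.$$

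Since $\min\{1,s\}\le\min\{s,\sqrt s\}$ and $\mathcal N(a)\ge1$, the three counts add up to at most
$$1+C\Lambda^5N\min\big\{\theta/\lambda,\sqrt{\theta/\lambda}\big\}=O(\Lambda^5\mathcal N(a)).$$

Finally, Track uses tolerances at least $c\epsilon/\Lambda$. All other calls have level at least $c\lambda/\Lambda^3$. As $\lambda\ge\epsilon^{1-1/p}$ and $p/(p-1)\le2$, their tolerances are at least $c\epsilon/\Lambda^6$. ∎

## Appendix C. Convergence with Double-Way Compression

**Proof of Theorem 2.** Worker 1 runs the method of Theorem 1 with target $\epsilon/2$, which changes (7) by a constant factor. The tolerances are fixed in advance, so all nodes know the schedule.

If an inaccurate answer makes an instruction impossible, prevents termination within the budget, or yields $\|w_{k_*}\|>1$, the worker completes the schedule with dummy calls and outputs $0$. For $p=1$, the iterates of a correct run have norm at most $C\Delta/\epsilon$, and the worker likewise outputs $0$ if this bound is exceeded.

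All requested points and the output then have norm at most $\Gamma_0=1+C\Delta/\epsilon$ on every sample path. Smoothness gives $\|\nabla F(x)\|\le\sqrt{2\Delta}+\|x\|$. Put $\Gamma=\Gamma_0+\sqrt{2\Delta}+\sigma$.

*One trial.* Consider a call at $x$ with tolerance $a$. We first build an estimate with root mean square (RMS) error at most $a/6$.

If $\sigma^2/a^2\le1/\delta$, worker 1 averages $\lceil36\sigma^2/a^2\rceil$ stochastic gradients. Otherwise:

1. Worker 1 flushes $x$ to the server, which flushes what it received to all workers.
2. Each worker averages $\lceil144\sigma^2/(Ka^2)\rceil$ stochastic gradients at the common received point.
3. The workers flush their averages to the server, which flushes the mean of the received vectors back.

By (3), flushes of length $O(\Lambda/\delta)$ have relative RMS error at most $\beta=a/(180\Gamma)$. The received point has RMS error at most $3\beta\|x\|$. Each local average has RMS norm at most $\sqrt{2\Delta}+4\|x\|+\sigma$, and the return trip adds an error of at most $3\beta$ times this. Sampling contributes at most $a/12$. The total is at most $a/12+15\beta\Gamma=a/6$. In either case a trial takes $O(\Lambda\tau(a))$ iterations.

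*Boosting.* Run $\ell$ independent trials. Select an estimate that is within $2a/3$ of more than half of the estimates, or the first estimate if there is none.

Each trial has error at most $a/3$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-\ell/8}$. In that event a valid selection exists. Every valid selection is within $2a/3$ of an accurate trial, so its error is at most $a$.

Take $\ell=O(\Lambda)$ large enough that all calls meet their tolerances with probability at least $1-\epsilon^2/(4\Gamma^2)$. The point found by worker 1 then has $\mathbb E\|\nabla F\|^2\le\epsilon^2/4+\epsilon^2/4$. Two final flushes of length $O(\Lambda/\delta)$ broadcast it with RMS error at most $\epsilon/4$. As $1/\sqrt2+1/4<1$, the accuracy claim follows.

*Cost.* By Theorem 1, the calls with tolerance in $(a/2,a]$ cost $\tilde O(\mathcal N(a)\tau(a))$ in total, for each $a\in[\epsilon,1]$. We need $O(\Lambda)$ such intervals to cover $(\epsilon,1]$. The remaining calls have tolerance in $[c\epsilon/\Lambda^6,\epsilon]$ and cost $\tilde O(\mathcal N(\epsilon)\tau(\epsilon))$. The sum is $\tilde O(\mathcal T)$. ∎

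**Proof of Corollary 1.** On $(0,\infty)$, $\mathcal N(a)$ is nondecreasing and $\mathcal N(a)/a^2$ is decreasing. Multiply the three terms of (4) by $\mathcal N(a)$. On $[\epsilon,1]$, the products are maximized at $a=1$, at $a=\epsilon$, and at the point nearest to $\sigma\sqrt\delta$, respectively. The third maximum equals
$$\min\Big\{\frac{\sigma^2}{\epsilon^2}\mathcal N(\epsilon),\ \frac{\mathcal N(\sigma\sqrt\delta)}\delta,\ \frac{\mathcal N(1)}\delta\Big\}.$$
Substitute $\lambda=\epsilon^{2/3}$, $\mathcal N(\epsilon)=\Delta\epsilon^{-1-1/p}$ and $\mathcal N(1)=\Delta\epsilon^{-5/3}$. ∎

## Appendix D. Lower Bounds

The auxiliary symbols in this appendix are independent of those in Section 3.

Fix a smooth even function $\chi$ with $\chi(t)=t^2/2$ on $[-2,2]$, with $0\le\chi''\le1$, and with $\chi''=0$ outside $[-3,3]$. For $\kappa,\nu\ge1$, put
$$\psi(t)=\kappa^2\chi(t/\kappa),\qquad U(s)=16\int_1^s\frac{t^2(t-1)}{1+t^2/\nu^2}\,dt.$$

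Take integers $N\ge2$ and $m\ge1$. Let $m_1=1$ and $m_i=m$ for $i\ge2$. The variables are *sites* $s_1,\dots,s_N$ and, between $s_{i-1}$ and $s_i$, the coordinates $y_{i,1},\dots,y_{i,m_i-1}$ of *link* $i$. We order them along this path. The dimension is $d=1+(N-1)m$, and the last coordinate is $s_N$.

With the conventions $s_0=1$, $y_{i,0}=s_{i-1}/\sqrt{m_i}$ and $y_{i,m_i}=s_i/\sqrt{m_i}$, define
$$f=\sum_{i=1}^N\Big(U(s_i)+m_i^2\sum_{j=1}^{m_i}\psi(y_{i,j-1}-y_{i,j})\Big).$$

**Lemma 5.** There is $C_0\ge1$, depending only on $p$, such that:

1. $f(0)-\inf f\le2N$.
2. $\|\nabla^kf\|\le\frac{C_0}2(m^2\kappa^{2-k}+\nu^{4-k})$ for $2\le k\le p+1$.
3. At a point supported on the first $l$ coordinates, $\nabla f$ is supported on the first $l+1$, and $|\partial_{l+1}f|\le3m^2\kappa$.
4. If $s_N=0$, then $\|\nabla f\|>1/250$.

*Proof.* Part 1 follows from $f\ge0$, $U(0)\le4/3$ and $\psi(1)=1/2$.

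For part 2, the map from the variables to the differences $y_{i,j-1}-y_{i,j}$ is affine, and its linear part has norm at most $2$. Also $|\psi^{(k)}|\le C\kappa^{2-k}$. With $t=s/\nu$,
$$U'(s)=16\Big(\nu^3\frac{t^3}{1+t^2}-\nu^2\frac{t^2}{1+t^2}\Big).$$
Both fractions have bounded derivatives of every positive order, so $|U^{(k)}|\le C\nu^{4-k}$. For $k\ge2$, the operator norm of a diagonal $k$-tensor is its largest absolute entry. Part 2 follows.

Part 3 follows from $U'(0)=\psi'(0)=0$ and $|\psi'|\le3\kappa$.

For part 4, suppose that $s_N=0$ and $\|\nabla f\|\le c_0=1/250$. Put $P_{i,j}=m_i^{3/2}\psi'(y_{i,j-1}-y_{i,j})$ and $P_{N+1,1}=0$. Then
$$\partial_{y_{i,j}}f=\sqrt{m_i}\,(P_{i,j+1}-P_{i,j}),\qquad \partial_{s_i}f=P_{i+1,1}-P_{i,m_i}+U'(s_i).$$
By Cauchy–Schwarz, any two numbers $P_{i,j}$ in the same link differ by at most $c_0$.

Let $\beta_i=s_{i-1}-s_i$ and $\beta_{N+1}=0$. The differences in link $i$ sum to $\beta_i/\sqrt{m_i}$. So $\beta_i\ge0$ implies $P_{i,j}\ge-c_0$ for all $j$, and $\beta_i\le0$ implies $P_{i,j}\le c_0$ for all $j$.

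It follows that $U'(s_i)\le3c_0$ at any site $i\ge1$ attaining $\max_{0\le l\le N}s_l$. Likewise $U'(s_i)\ge-3c_0$ at a site attaining the minimum. But $U'\ge2$ on $[5/4,\infty)$, and $U'\le-0.9$ on $(-\infty,-1/4]$. Hence
$$-\tfrac14\le s_i\le\tfrac54\qquad\text{for all }i.\tag{15}$$

Now $|\beta_i|\le3/2$. The smallest difference in link $i$ is therefore at most $\frac32m_i^{-3/2}$, and the largest is at least $-\frac32m_i^{-3/2}$. Thus $|P_{i,j}|\le3/2+c_0<2$ for all $j$. Every difference lies in the range where $\psi'(t)=t$, so the mean of the $P_{i,j}$ over link $i$ is $\beta_i$. We conclude that
$$|\beta_{i+1}-\beta_i+U'(s_i)|\le3c_0\qquad(1\le i\le N).$$

Let $l<N$ be the last index with $s_l\ge1/2$. For $l<i\le N$ we have $U'(s_i)\le0$, so
$$\beta_{i+1}\ge\beta_i+|U'(s_i)|-3c_0.$$
Moreover $\beta_{l+1}+|U'(s_{l+1})|\ge1/4$. Indeed, either $s_{l+1}\le1/4$, or $s_{l+1}\in[1/4,1/2]$, where $|U'|\ge0.4$. Hence
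$$\beta_i\ge\tfrac14-12c_0>\tfrac15\qquad\text{for }l+2\le i\le\min\{l+5,N+1\}.$$
Since $\beta_{N+1}=0$, this forces $l+5\le N$. Then $s_{l+5}<\frac12-\frac45<-\frac14$, contradicting (15). ∎

**Proof of Theorem 3.**

*The loss.* Fix $a\in[\epsilon,1]$ and put
$$\theta=\theta(a),\quad \lambda'=\min\{\lambda,\theta\},\quad r'=\epsilon/\lambda',\quad R=a^{1/p},\quad \kappa=R/r',\quad m=\big\lfloor\sqrt{\theta/\lambda'}\big\rfloor.$$
We have $\kappa\ge1$, because $r'=\max\{\epsilon^{1/q},\epsilon/\theta\}\le R$. Take $\nu=1$ if $p\le3$, and $\nu=(\lambda')^{-1/2}$ if $p\ge4$. Define
$$F(x)=\frac{\lambda'\ell^2}{C_0}f(x/\ell),\qquad \ell=500C_0r'.$$
Since $\ell\ge r'$, Lemma 5 gives, for $2\le k\le p+1$,
$$\|\nabla^kF\|\le\tfrac12\theta R^{2-k}+\tfrac12\lambda'(r')^{2-k}\nu^{4-k}.$$
Here $\theta R^{2-k}=R^{p+1-k}\le1$. For the other product there are two cases.

- If $p\le3$, then $\lambda'=(r')^{p-1}$, and the product equals $(r')^{p+1-k}\le1$.
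- If $p\ge4$, it equals $(r'\nu)^{2-k}$. This is at most $1$, because $r'\nu=\epsilon/(\lambda')^{3/2}\ge1$.

So Assumption 1 holds.

The initial gap is at most $CN\epsilon^2/\lambda'$, so we may take $N=\lfloor c\lambda'\Delta/\epsilon^2\rfloor$. We have $N\ge2$, since $\lambda'\ge\epsilon^{1-1/p}$ and $\Delta\ge C\epsilon^{1+1/p}$. Then
$$d\ge Nm/2\ge c\,\mathcal N(a).$$
By Lemma 5, $\|\nabla F(x)\|>2\epsilon$ whenever the last coordinate of $x$ is zero. If $l$ is the index of the last nonzero coordinate of $x$ (with $l=0$ for $x=0$), then $|\partial_{l+1}F(x)|\le1500\,\theta R=1500a$.

*The noise and the compressor.* Put $\rho=\min\{1,(1500a/\sigma)^2\}$. The stochastic gradient multiplies coordinate $l+1$ of $\nabla F(x)$, if it exists, by $\xi/\rho$, where $\xi\sim\mathrm{Bernoulli}(\rho)$. It is unbiased, and its variance is at most $(1500a)^2(1-\rho)/\rho\le\sigma^2$.

The compressor returns its input with probability $\delta$ and zero otherwise, independently at each call. It satisfies Assumption 3.

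*Progress.* Give each worker a counter $Z_k$, initially zero. In each iteration, add to it that worker's variable $\xi$, drawn whether or not the worker queries. If the broadcast passes the compressor, set all counters to their maximum.

By induction and part 3 of Lemma 5, everything worker $k$ has seen is supported on the first $Z_k$ coordinates. Everything the server has seen is supported on the first $\max_kZ_k$.

Let $\mathcal A$ be the event that some broadcast in the first $T$ iterations has a nonzero last coordinate. It requires a successful broadcast, and it requires $\max_kZ_k\ge d$. The maximum grows by at most $\min\{1,K\rho\}$ per iteration in expectation. Thus
$$\Pr(\mathcal A)\le\delta T,\qquad \Pr(\mathcal A)\le\frac{T\min\{1,K\rho\}}d.$$

Next let $\Psi=\log\sum_ke^{Z_k}\ge\max_kZ_k$, which starts at $\log K$. By Jensen's inequality, the increments raise $\Psi$ by at most $\log(1+(e-1)\rho)\le2\rho$ in expectation. A successful broadcast raises it by at most $\log K$. Markov's inequality gives
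$$\Pr(\mathcal A)\le\frac{\log K+T(2\rho+\delta\log K)}d.$$

Therefore $\Pr(\mathcal A)\le1/2$ whenever
$$T\le\max\Big\{\frac1{2\delta},\ \frac d{2\min\{1,K\rho\}},\ \frac d{8(2\rho+\delta\log K)}\Big\}.\tag{16}$$
For the third entry, use the bound from $\Psi$ if $d\ge4\log K$. If $d<4\log K$, the third entry is smaller than the first.

Outside $\mathcal A$ the output has gradient norm above $2\epsilon$. So (16) implies $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2$. The right side of (16) is at least
$$\frac{c}{\log(2K)}\Big(\frac1\delta+\mathcal N(a)\tau(a)\Big).$$
Choosing the maximizer $a$ in (7) proves part 1.

For part 2, take $a=1$. If the algorithm does not step ahead, all gradients extend at most one coordinate beyond the largest index broadcast so far. That index grows by at most one per successful broadcast. Hence $\Pr(\mathcal A)\le\delta T/d\le1/2$ for $T\le d/(2\delta)$, and $d\ge c\,\mathcal N(1)$. ∎
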